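# On the Cost of Evading Dataset Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dataset Inference* (DI) lets the owner of a dataset test whether a suspect model was trained on it. Szyller et al. showed that the original test accuses independent models and can be evaded by adversarial training. This leaves open when *any* black-box test can avoid both failures against an adversary who may train in any way.

We answer this question in terms of the VC dimension $d$ of the task. An accurate model can be learned from $O(d)$ examples. We prove that learning one that escapes detection requires $2^{\Theta(d)}$ stolen examples in the worst case.

First, we construct a binary task on which a constant number of label queries detects every accurate model derived from up to $2^{\Omega(d)}$ stolen examples. The same test clears every independent model, including models trained on the same distribution. Even a single query has constant advantage.

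Second, we show that the exponential is the limit: on every task, $O(qd2^d)$ stolen examples suffice to evade all verifiers that make $q$ queries.

Black-box membership inference can be defeated with $O(d\sqrt q)$ examples. Evading DI can therefore be exponentially harder than evading membership inference.

## 1 Introduction

Training data is often the most valuable part of a machine learning system. An adversary who obtains it can train a competing model and expose only a prediction interface. To establish theft, the victim must then rely on the answers to a limited number of queries.

Dataset Inference (DI) was proposed for this purpose (Maini et al., 2021). It compares the behaviour of a suspect model around private and public samples. Szyller et al. (2023) identified two failures of this test. It produces false positives (FPs) on independent models trained on the same distribution, and false negatives (FNs) on stolen models that were adversarially trained. Their attempted repairs did not succeed, and they questioned whether verification based on training data is viable.

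These findings concern one test and one attack. Viability depends on the best test and the best attack. An adversary with more stolen data than learning requires can spend the surplus on hiding its origin. We ask how large that surplus must be.

Related results suggest that it is small. For VC dimension $d$, a number of examples linear in $d$ makes a prediction differentially private (Dwork & Feldman, 2018). A linear number also makes the prediction at any fixed input insensitive to resampling the whole dataset (Hopkins et al., 2025; Zhang, 2026).

A victim, however, holds the stolen dataset and can choose the input after looking at it. We show that this changes the cost from linear to exponential. In our construction, a dataset has a *blind spot*: an input whose label the dataset says nothing about. To anyone without that dataset, the blind spot is distributed exactly like an ordinary test input.

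Our contributions are as follows:

- We construct a task of VC dimension $O(\log m\cdot\log(1/\delta))$ on which $O(\log(1/\delta))$ label queries verify a dataset of size $m$. Both **FPs and FNs have probability at most $\delta$**, against all independent models and all adversaries (Theorem 3.1).
- We show that **a single query** distinguishes the training set of every accurate learner from an independent sample, unless the sample has size $2^{\Omega(d)}$ (Corollary 3.3).
- We give a **general evasion attack** that works with any training algorithm. It shows that the exponential bound is tight up to the constant in the exponent (Theorem 4.1).
- We derive an **exponential separation between DI and membership inference** (Section 5).

## 2 Dataset Inference Preliminaries

The parties are a victim $\mathcal V$, an adversary $\mathcal A$ and an independent party $\mathcal I$. Table 1 lists the main notation.

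| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal D$ | data distribution | $f_{\mathcal A}$ | adversary's model |
| $\mathcal S_V$ | victim's dataset | $f_{\mathcal I}$ | independent model |
| $m$ | size of $\mathcal S_V$ | $\Psi$ | verifier |
| $d,\ d^*$ | VC and dual VC dimension | $q$ | number of queries |

*Table 1: Notation.*

### 2.1 Theoretical Framework

**Setup.** Let $\mathcal X$ be finite and $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$. For a distribution $\mathcal D$ on labelled examples, write $\mathrm{err}(f)=\mathbb P_{(x,y)\sim\mathcal D}[f(x)\ne y]$. The distribution is *realisable* if some $h\in\mathcal H$ has zero error.

A *task* is a class $\mathcal H$ with a prior over realisable distributions. We draw $\mathcal D$ from the prior and then $\mathcal S_V\sim\mathcal D^m$. The VC dimension $d$ of the task is that of $\mathcal H$.

The *dual VC dimension* $d^*$ is the VC dimension of the functions $h\mapsto h(x)$, for $x\in\mathcal X$. It satisfies $d^*<2^{d+1}$ (Assouad, 1983).

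**Suspect models.** The adversary knows the task and the verification procedure. It receives $\mathcal S_V$, runs any randomised algorithm, and outputs any function $f_{\mathcal A}:\mathcal X\to\{-1,+1\}$. This covers adversarial training on $\mathcal S_V$ and all post-processing of a model trained on it.

An *independent model* is any random function that, given $\mathcal D$, is independent of $\mathcal S_V$ and of the verifier's coins. It may depend on $\mathcal D$ arbitrarily.

### 2.2 Ownership Verification

As in earlier analyses of DI, a verifier is a decision function $\Psi(f,\mathcal S_V;\mathcal D)\in\{0,1\}$, where $1$ means "stolen". It may be randomised, and it sees $f$ only through $q$ label queries, possibly adaptive. We abbreviate it to $\Psi(f)$. Section 5 explains how private reference data can replace knowledge of $\mathcal D$.

A verifier is *$\delta$-robust* if:

1. $\mathbb P[\Psi(f_{\mathcal I})=1]\le\delta$ for every $\mathcal D$ in the task and every independent model;
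2. $\mathbb P[\mathrm{err}(f_{\mathcal A})\le 1/10\text{ and }\Psi(f_{\mathcal A})=0]\le\delta$ for every adversary, where the probability includes the draw of $\mathcal D$.

Let $M(d,q)$ be the largest $m$ for which some task of VC dimension at most $d$ has a $1/3$-robust verifier with $q$ queries.

**Theorem 2.1 (Cost of Evasion).** *There are absolute constants $c,C>0$ such that, for all sufficiently large $d$ and all $q\ge1000$,*
$$2^{cd}\le M(d,q)\le C\,q\,d\,2^d .$$

Section 3 proves the lower bound and Section 4 the upper bound.

## 3 Avoiding False Positives and False Negatives

**Theorem 3.1 (Robust Verification).** *For all $m\ge2$ and $k\ge1$ there are a task of VC dimension $O(k\log m)$ and a verifier making $2k$ non-adaptive queries that is $3\exp(-k/200)$-robust for every dataset size up to $m$. This remains true if $\mathcal A$ also has up to $k/10$ independent examples from $\mathcal D$.*

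Taking $k=500$ gives the lower bound in Theorem 2.1. Some limit on the adversary's own data is necessary: with $O(k\log m)$ examples it can train an accurate model without stealing.

### 3.1 The Task

**Types.** Put $R=50(m+1)^4$ and $\Omega=[R]\times[R]^m$. An element $u\in\Omega$ is a *type*. Its first component is its *name* and its second is its *list*. Write $u\to u'$ if the name of $u$ occurs in the list of $u'$.

**Letters.** A *letter* is a tuple of types $s=(u_1,\dots,u_m;t)$ such that:

- the list of $t$ is the sequence of names of $u_1,\dots,u_m$;
- the name of $t$ and the $m(m+1)$ numbers occurring in $u_1,\dots,u_m$ are all distinct.

Write $U(s)=\{u_1,\dots,u_m\}$ and $t(s)=t$. Note that $t(s)\notin U(s)$. Let $E$ be the set of letters, and let
$$E(u)=\{s\in E:\ u\in U(s)\text{ or }u=t(s)\}.$$

**Groups.** Let $\Gamma$ be the group generated by $E$ subject only to the relations $s^2=1$. For $\gamma\in\Gamma$, let $y_\gamma(u)$ be $-1$ raised to the number of letters $s$ in $\gamma$ with $t(s)=u$. This defines a homomorphism $y:\Gamma\to\{-1,+1\}^\Omega$.

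Call a quotient $G$ of $\Gamma$ *admissible* if $y$ factors through it. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$.

**Inputs and distributions.** For admissible $G$, the domain $\mathcal X_G$ consists of the pairs
$$[g,u]=\big(u,\ gG_{E(u)}\big),\qquad g\in G,\ u\in\Omega .$$
The distribution $\mathcal D_g$ draws $u$ uniformly and returns the example $([g,u],\,y_g(u))$.

For every letter $s$, these definitions give
$$\begin{aligned}
[gs,u]&=[g,u], & y_{gs}(u)&=y_g(u) &&\text{if } u\in U(s),\\
[gs,u]&=[g,u], & y_{gs}(u)&=-y_g(u) &&\text{if } u=t(s).
\end{aligned}\tag{1}$$
Thus $\mathcal D_g$ and $\mathcal D_{gs}$ share $m$ labelled examples and disagree on one further input. That input is the blind spot of the $m$ examples.

The main technical step is that all these distributions can be realised by a class of logarithmic dimension.

**Lemma 3.2 (Small VC Dimension).** *There are a finite admissible $G$ and a class $\mathcal H_m\subseteq\{-1,+1\}^{\mathcal X_G}$ of VC dimension $O(\log m)$ that realises every $\mathcal D_g$. Moreover, $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq E$.*

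The proof is in Appendix B. The difficulty is to extend the labels of each $\mathcal D_g$ to the whole domain without shattering a large set. The Cayley graph of $\Gamma$ is a tree, and there we propagate labels using an automaton that remembers only two types.

The tree alone is not enough, because it has no uniform prior. We therefore design the automaton so that its state depends only on the bounded-length subsequences of the path. This lets us transfer the class to a finite group without increasing its VC dimension.

The task in Theorem 3.1 consists of $k$ disjoint copies of $\mathcal X_G$. A concept chooses a member of $\mathcal H_m$ on each copy, so the VC dimension is $O(k\log m)$. The prior draws $(g_1,\dots,g_k)$ uniformly from $G^k$. The distribution $\mathcal D$ picks a uniform copy $j$ and samples from $\mathcal D_{g_j}$ in that copy.

### 3.2 The Verifier

For each copy $j$, the victim does the following:

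1. Take the types of the examples of $\mathcal S_V$ in copy $j$, and pad them with fresh uniform types to a sequence of length $m$.
2. Form a type $t_j$ whose list consists of their names and whose own name is fresh and uniform. Let $s_j$ be the padded sequence followed by $t_j$.
3. Query the *probe* $[g_j,t_j]$ and a *control* $[g_j,t'_j]$, where $t'_j$ is a fresh uniform type.

Let $N_p$ and $N_c$ be the numbers of wrong answers on probes and on controls. The verifier outputs $1$ if $N_p-N_c\ge k/10$.

*Proof of Theorem 3.1.* The $km$ padded types are independent and uniform, and they are independent of $(g_1,\dots,g_k)$. The same therefore holds for the $2k$ types $t_j,t'_j$.

**False positives.** Fix $\mathcal D$ and condition on the independent model. Then $N_p-N_c$ is a sum of $k$ independent, mean-zero variables in $[-1,1]$. Hoeffding's inequality gives
$$\mathbb P[\Psi(f_{\mathcal I})=1]\le\exp(-k/200).$$

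**False negatives.** The tuple $s_j$ fails to be a letter only if two of $m^2+m+1$ independent uniform numbers coincide. This has probability at most
$$\frac{(m+1)^4}{2R}=\frac1{100},\tag{2}$$
independently across copies.

Call $j$ *hidden* if $s_j$ is a letter and none of the adversary's own examples lies in copy $j$. By Hoeffding's inequality, at most $k/10$ tuples fail to be letters, except with probability $\exp(-2(0.09)^2k)$. Outside this event, at least $0.8k$ copies are hidden.

Condition on the copy and type of every example and on all coins of both parties. The vector $(g_1,\dots,g_k)$ is still uniform.

For a hidden $j$, consider the bijection of $G^k$ that replaces $g_j$ by $g_js_j$. By (1), it changes no example seen by $\mathcal A$, so it does not change $f_{\mathcal A}$. It also changes no probe. It reverses the correct label of probe $j$ and of no other probe.

The distribution of the error indicators on hidden probes is thus invariant under flipping any one coordinate. These indicators are therefore independent fair coins. When there are at least $0.8k$ of them, we have $N_p\ge0.3k$ except with probability $\exp(-k/50)$.

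Now condition only on $\mathcal D$ and $f_{\mathcal A}$. The control errors are independent, and their sum has mean $k\cdot\mathrm{err}(f_{\mathcal A})$. If the error is at most $1/10$, then $N_c\le0.2k$ except with probability $\exp(-k/50)$.

Outside these three exceptional events, an accurate $f_{\mathcal A}$ is flagged. Their probabilities sum to at most $3\exp(-k/200)$. ∎

### 3.3 A Single Query

For a learning algorithm, let $p_{\mathcal S}(x)$ be the probability that its output on dataset $\mathcal S$ predicts $+1$ at $x$.

**Corollary 3.3 (One Query Suffices).** *Suppose a learner uses at most $m$ examples and has expected error at most $\varepsilon$ on every distribution realised by $\mathcal H_m$. For some such $\mathcal D$, a one-query verifier distinguishes training on $\mathcal S_V$ from training on an independent sample $\mathcal S_I$ with advantage at least $0.49-\varepsilon$. In particular,*
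$$\mathbb E\max_x\big|p_{\mathcal S_V}(x)-p_{\mathcal S_I}(x)\big|\ge0.49-\varepsilon .$$

*Proof.* Take $k=1$, query only the probe, and flag a wrong answer. By the preceding argument, the model trained on $\mathcal S_V$ is wrong with probability at least $0.99/2$. For the model trained on $\mathcal S_I$, the probe is a fresh example, so it is wrong with probability at most $\varepsilon$. The gap holds on average over $g$, and hence for some $g$. ∎

## 4 False Negatives for Large Datasets

We now show that a sufficiently large surplus of data defeats every verifier. The attack is a randomised vote among models trained on disjoint shards, as in Dwork & Feldman (2018) and Hopkins et al. (2025). To handle queries that depend on the dataset, we use uniform convergence for the dual class, as in Moran & Yehudayoff (2016).

**Theorem 4.1 (General Evasion).** *Suppose an algorithm uses $n$ examples, has expected error at most $\varepsilon$, and returns models from a class of dual VC dimension at most $d^*$, where $d^*\ge1$. Let $T\ge1$ and $0<\eta\le1/2$. From $nT$ stolen examples, $\mathcal A$ can produce a model of expected error at most $\varepsilon+\eta$. Moreover, there is an independent model $f_{\mathcal I}$ such that every $q$-query verifier satisfies*
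$$\big|\mathbb P[\Psi(f_{\mathcal A})=1]-\mathbb P[\Psi(f_{\mathcal I})=1]\big|\le C\sqrt{\frac{q\,d^*}{\eta T}},$$
*where $C$ is an absolute constant.*

*Proof.* Fix $\mathcal D$, and train one model on each of $T$ disjoint shards. Let $\hat p(x)$ be the fraction of these models predicting $+1$, and let $p(x)=\mathbb E\hat p(x)$.

Independently for each $x$, set $f_{\mathcal A}(x)=+1$ with probability $\eta+(1-2\eta)\hat p(x)$. The expected error is at most $\varepsilon+\eta$. Define $f_{\mathcal I}$ in the same way using $p$. Its law depends only on $\mathcal D$.

The shard models are independent and identically distributed. The VC uniform convergence bound (Vershynin, 2018, Theorem 8.3.23), applied to the dual class, gives
$$\mathbb E\Delta\le C\sqrt{d^*/T},\qquad \Delta=\max_x|\hat p(x)-p(x)| .$$

Condition on $\mathcal S_V$, the shard models and the verifier's coins. We may assume that no query is repeated. At each query, the two Bernoulli answer distributions have KL divergence at most
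$$\frac{\Delta^2}{\eta(1-\eta)}\le\frac{2\Delta^2}{\eta}.$$
By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $\Delta\sqrt{q/\eta}$. Taking expectations completes the proof. ∎

*Proof of the upper bound in Theorem 2.1.* A consistent learner with outputs in $\mathcal H$ has expected error at most $1/200$ from $n=O(d)$ examples (Blumer et al., 1989). Take $\eta=1/200$ and $T=O(q2^d)$, so that the advantage in Theorem 4.1 is at most $1/10$. The adversary ignores any further examples.

By Markov's inequality, $\mathrm{err}(f_{\mathcal A})>1/10$ has probability at most $1/10$. A verifier with FP probability at most $1/3$ therefore misses an accurate stolen model with probability at least $1-\frac13-\frac1{10}-\frac1{10}>\frac13$. ∎

## 5 Discussion

**Dataset inference vs. membership inference.** Replacing one record in the attack of Section 4 changes $\hat p$ by at most $1/T$. The same divergence calculation bounds the advantage of any $q$-query test between two neighbouring datasets by $\sqrt{q/\eta}/T$. Thus $O(d\sqrt q)$ examples make membership inference ineffective, as is known from private prediction.

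On our task, evading DI takes $2^{\Omega(d)}$ examples for constant $q$. This gap is specific to limited query access. When the entire model is released, a private learner can be made replicable with a roughly quadratic increase in data (Bun et al., 2023).

**Linear suspect models.** Linear classifiers in $\mathbb R^D$ have $d,d^*\le D+1$. On realisable linear tasks, Theorem 4.1 therefore forces every robust verifier to make $\Omega(m/D^2)$ queries. The linear dependence on $m$ that Szyller et al. found for one test holds for all tests.

**What the victim must know.** Our verifier uses $g_1,\dots,g_k$. No letter involves $m+2$ distinct types. By the intersection property in Lemma 3.2, any $m+2$ examples of distinct types from copy $j$ therefore determine $g_j$. A private reference sample containing that many examples per copy can replace knowledge of $\mathcal D$.

**Limitations.** Our task establishes the worst case and is not a model of natural data. Its domain is enormous, and we make no claim of computational efficiency. The probes disclose the names of the victim's examples, so they carry no formal privacy guarantee. We do not determine the constant in the exponent or the optimal dependence on $q$.

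## 6 Conclusion

We showed that the worst-case cost of evading a constant-query verifier is exponential in the VC dimension. Below this cost, there are tasks on which verification withstands every training strategy and clears every independent model. Above it, a vote over disjoint shards defeats every verifier. Verification from training data is thus possible in principle even when the dataset is exponentially larger than learning requires.

## A Related Work

**Replicability and privacy.** Hiding the training set from a verifier who sees the whole model corresponds to replicability and statistical indistinguishability (Impagliazzo et al., 2022; Kalavasis et al., 2023; Bun et al., 2023). Lower bounds in that setting follow from those for private learning (Alon et al., 2019), but they do not restrict the verifier to a constant number of queries.

The closest notion to ours is pointwise replicability, whose cost is linear in $d$ (Hopkins et al., 2025; Zhang, 2026). It fixes the input before the datasets are drawn. Corollary 3.3 shows that reversing this order makes the cost exponential. We know of no earlier superpolynomial lower bound for this problem.

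**Dual VC dimension.** The exponential compression bound of Moran & Yehudayoff (2016) comes from approximating a vote uniformly over inputs. Cai et al. (2026) bypass that step and obtain near-quadratic compression. Our result rules out a similar improvement for evasion, even with arbitrary improper learners.

**Related constructions.** Stemmer & Tsfadia (2026) hide a chain of nested sets inside a class of VC dimension two. Their levels suggested the increasing anchor in our automaton.

Głuch et al. (2025) study queries that look like test data yet cause errors, using computational limits on the defender. Our guarantee is information-theoretic. The adversary can recognise a probe but cannot determine its label.

## B Existence of a Class with Small VC Dimension

We prove Lemma 3.2. For every letter $s$, the definition gives:

- **(F1)** No $u,u'\in U(s)$, equal or not, satisfy $u\to u'$.
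- **(F2)** For each $a\in\Omega$, at most one $u\in U(s)$ satisfies $a\to u$.
- **(F3)** Every $u\in U(s)$ satisfies $u\to t(s)$.

### B.1 The Automaton

Fix a linear order on $\Omega$. The states are $\mathsf{start}$, $\mathsf{dead}$, and the pairs $(a,e)\in\Omega\times(\Omega\cup\{\bot\})$. We call $a$ the *anchor*. Each state has three associated sets:

| State | $\mathrm{Up}$ | $\mathrm{Tie}$ | $\mathrm{Sp}$ |
|---|---|---|---|
| $\mathsf{start}$ | $\Omega$ | $\emptyset$ | $\emptyset$ |
| $(a,\bot)$ | $\{u:u\ge a\}$ | $\{u:a\to u\}$ | $\mathrm{Tie}$ |
| $(a,e)$, $e\in\Omega$ | $\{u:u\ge a\}$ | $\{u:a\to u,\ e\to u\}$ | $\mathrm{Tie}\cup\{e\}$ |
| $\mathsf{dead}$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |

The *active* types of a state $\sigma$ are $\mathrm{Act}(\sigma)=\mathrm{Up}(\sigma)\setminus\mathrm{Tie}(\sigma)$.

For every state and letter,
$$|U(s)\cap\mathrm{Sp}(\sigma)|\le1.\tag{3}$$
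Indeed, let $\sigma=(a,e)$. If $e\in U(s)$, then $U(s)\cap\mathrm{Tie}(\sigma)$ is empty by (F1). Otherwise (3) follows from (F2).

For a set $I$ contained in some $U(s)$, define $\sigma\cdot I$ as follows:

- If $I\cap\mathrm{Up}(\sigma)=\emptyset$, it is $\mathsf{dead}$.
- Otherwise it is $(a',e')$, where $a'=\min(I\cap\mathrm{Up}(\sigma))$, and $e'$ is the element of $I\cap\mathrm{Sp}(\sigma)$, or $\bot$ if there is none.

A letter acts by $\sigma\cdot s=\sigma\cdot U(s)$. For a word $w\in E^*$, write $\sigma(w)=\mathsf{start}\cdot w$.

**Theorem (Simon, 1975).** *Let $\phi$ be a homomorphism from $E^*$ onto a finite monoid that, for some $N$, satisfies $x^N=x^{N+1}$ and $(xy)^N=(yx)^N$ for all $x,y$. Then there is an $\ell$ such that $\phi(w)$ depends only on the set of subsequences of $w$ of length at most $\ell$.*

Here subsequences need not be contiguous.

**Lemma B.1 (Dependence on Subsequences).** *There is an $\ell$ such that $\sigma(w)$ depends only on the set of subsequences of $w$ of length at most $\ell$.*

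*Proof.* For a nonempty word $w$, let $I$ be the intersection of the sets $U(s)$ over its letters. We claim that
$$\sigma\cdot w^N=\sigma\cdot I\qquad\text{for all }\sigma\text{ and all }N\ge|\Omega|+2.\tag{4}$$
The set $I$ depends only on which letters occur in $w$. Hence (4) gives both identities for the transition monoid, and Simon's theorem applies.

The claim is clear for $\sigma=\mathsf{dead}$. Otherwise, the anchor never decreases and never passes an element of $I\cap\mathrm{Up}(\sigma)$. It survives a complete pass through $w$ unchanged only if it lies in $I$. After $|\Omega|+1$ passes, therefore, one of two things holds:

- $I\cap\mathrm{Up}(\sigma)$ is empty and the state is $\mathsf{dead}$;
- the anchor has reached $\min(I\cap\mathrm{Up}(\sigma))$ and stays there.

It remains to identify the second coordinate in the latter case. A type $u\in I$ is the second coordinate after the first letter exactly when $u\in\mathrm{Sp}(\sigma)$. From then on, the anchor lies in some $U(s)\supseteq I$, so (F1) makes $I$ disjoint from the current set $\mathrm{Tie}$. Thus $u$ is the second coordinate after any later step exactly when it was before that step.

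If $I\cap\mathrm{Sp}(\sigma)=\{u\}$, the second coordinate is therefore always $u$, as required.

If this intersection is empty, the second coordinate never lies in $I$. Once the anchor lies in $I$, (F1) makes $\mathrm{Tie}$ disjoint from $U(s)$ for every letter $s$ of $w$. The second coordinate can then only persist or become $\bot$. As it is not in $I$, it is $\bot$ after one more pass. This proves (4). ∎

### B.2 The Class on the Tree

Identify the elements of $\Gamma$ with reduced words, that is, words with no two equal adjacent letters. The Cayley graph of $\Gamma$ is a tree, and every coset $v\Gamma_\alpha$ is a subtree.

Let $\gamma\in\Gamma$ and $x=(u,C)\in\mathcal X_\Gamma$. The *gate* of $x$ from $\gamma$ is the vertex $v$ of $C$ nearest to $\gamma$. Define
$$h_\gamma(x)=\begin{cases}+1&\text{if }u\in\mathrm{Act}(\sigma(\gamma^{-1}v))\text{ and }y_v(u)=+1,\\-1&\text{otherwise.}\end{cases}\tag{5}$$
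Since every type is active in $\mathsf{start}$,
$$h_\gamma([\gamma,u])=y_\gamma(u).\tag{6}$$

The right side of (5) also makes sense at a vertex $v$ that is not the gate. Let $Z(\gamma,v)$ be the set of types $u$ for which this expression differs from $h_\gamma([v,u])$.

**Lemma B.2 (At Most Two Exceptions).** *For all $\gamma,v$, we have $|Z(\gamma,v)|\le2$. If $\sigma=\sigma(\gamma^{-1}v)$ is not $\mathsf{dead}$, then $Z(\gamma,v)\subseteq\mathrm{Sp}(\sigma)$.*

*Proof.* We use induction on the distance from $\gamma$. The set is empty at $v=\gamma$.

Let $v'=vs$ be one step further from $\gamma$, and put $\sigma'=\sigma\cdot s$. If $u\notin U(s)\cup\{t(s)\}$, the coset of $[v',u]$ does not contain $v$. Its gate is then $v'$, so $u\notin Z(\gamma,v')$. For the remaining types, $[v',u]=[v,u]$.

If $\sigma=\mathsf{dead}$, the right side of (5) is $-1$ at both vertices. Hence $Z(\gamma,v')\subseteq Z(\gamma,v)$, and $\sigma'$ is also $\mathsf{dead}$.

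Suppose $\sigma\ne\mathsf{dead}$, and let $u\in U(s)\setminus\mathrm{Sp}(\sigma)$. By induction $u\notin Z(\gamma,v)$, and by (1) its label is the same at $v$ and $v'$. Moreover,
$$u\in\mathrm{Act}(\sigma)\iff u\in\mathrm{Up}(\sigma)\iff u\in\mathrm{Up}(\sigma')\iff u\in\mathrm{Act}(\sigma').$$
The middle equivalence follows from the transition rule, and the last from (F1). Therefore
$$Z(\gamma,v')\subseteq\big(U(s)\cap\mathrm{Sp}(\sigma)\big)\cup\{t(s)\}.$$
This set has at most two elements by (3).

If $\sigma'=(a',e')$, the only possible element of $U(s)\cap\mathrm{Sp}(\sigma)$ is $e'$, and $t(s)\in\mathrm{Tie}(\sigma')$ by (F3). The set is then contained in $\mathrm{Sp}(\sigma')$. ∎

**Lemma B.3 (Dimension on the Tree).** *The class $\{h_\gamma:\gamma\in\Gamma\}$ has VC dimension $d_0=O(\log m)$.*

*Proof.* Fix $r$ inputs $x_i=[v_i,u_i]$, and let $\mathcal T$ be the subtree spanned by $v_1,\dots,v_r$. Mark these vertices and all vertices of degree at least three in $\mathcal T$. There are at most $2r$ marked vertices, each of degree at most $r$. They divide $\mathcal T$ into fewer than $2r$ paths.

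For a marked vertex $v$, let $\Omega_v$ consist of $u_1,\dots,u_r$ and the members of $U(s)$ for all letters $s$ on edges of $\mathcal T$ at $v$. Then $|\Omega_v|\le K:=r(m+1)$.

With $\sigma=\sigma(\gamma^{-1}v)$, define the *record* of $\gamma$ at $v$ to be the intersections with $\Omega_v$ of
$$\mathrm{Up}(\sigma),\qquad\mathrm{Tie}(\sigma),\qquad\mathrm{Sp}(\sigma),\qquad Z(\gamma,v).$$
The first has at most $K+1$ possible values. The second depends only on the names of $a$ and $e$, so it has at most $(R+1)^2$ values. The third adds at most one element to the second. The fourth has size at most two by Lemma B.2. There are therefore at most $(K+1)^4(R+1)^2$ records at $v$.

We claim that the record at $v$ determines $h_\gamma(x_i)$ whenever the path from $\gamma$ to $v_i$ passes through $v$.

- If the coset of $x_i$ contains $v$, then $x_i=[v,u_i]$. The record specifies whether $u_i$ is active and whether it lies in $Z(\gamma,v)$. The label $y_v(u_i)$ does not depend on $\gamma$.
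- Otherwise, the gate is the first vertex of the coset on the path from $v$ to $v_i$, and does not depend on $\gamma$. The record determines the state after the first edge of this path, and hence the state at the gate.

The vertex of $\mathcal T$ nearest to $\gamma$ is either marked or interior to one of the paths. This gives fewer than $4r$ cases. In the first kind of case, every route from $\gamma$ to a $v_i$ passes through that marked vertex. In the second, it passes through an endpoint of that path, and the endpoint is determined by $i$.

Thus, in each case, at most two records determine the whole labelling. If the inputs are shattered, then
$$2^r\le4r\,\big(r(m+1)+1\big)^8(R+1)^4 .$$
Since $R=50(m+1)^4$, this gives $r=O(\log m)$. ∎

### B.3 Passing to a Finite Group

Definition (5) uses the unique paths of the tree. We first restate it using only cosets.

For an admissible $G$ and a nonempty word $z=z_1\cdots z_j$, put
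$$\mathrm{Av}_G(z)=G_{E\setminus\{z_1\}}\,G_{\{z_1\}}\,G_{E\setminus\{z_2\}}\cdots G_{\{z_{j-1}\}}\,G_{E\setminus\{z_j\}} .$$
In $\Gamma$, this is exactly the set of reduced words that avoid $z$ as a subsequence. To factor such a word, match the letters of $z$ greedily from the left. Conversely, each factor $\Gamma_{\{z_i\}}$ contributes at most one letter, so a concatenation of reduced words from these factors avoids $z$. Reduction only deletes letters.

Fix $\ell$ from Lemma B.1. For $g\in G$ and $x=(u,C)$, define the *profile* $\Pi_G(g,x)$ as follows. It consists of the pairs $(W,b)$, where $W$ is a set of nonempty words of length at most $\ell$ and $b\in\{-1,+1\}$, for which
$$\exists\,g'\in C:\qquad y_{g'}(u)=b\quad\text{and}\quad g^{-1}g'\in\mathrm{Av}_G(z)\ \text{ for all }z\in W.\tag{7}$$

**Lemma B.4 (Profiles Determine Labels).** *There is a function $F$ such that $h_\gamma(x)=F(u,\Pi_\Gamma(\gamma,x))$ for every $\gamma$ and every input $x$ of type $u$.*

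*Proof.* Let $v$ be the gate, $w=\gamma^{-1}v$ and $b_0=y_v(u)$. Let $W_0$ consist of all words of length at most $\ell$ avoided by $w$.

The reduced word from $\gamma$ to any vertex of the coset has the form $ww'$. Hence $W_0$ is the largest set occurring in the profile, and $(W_0,b_0)$ belongs to the profile. By Lemma B.1, the profile therefore determines $\sigma=\sigma(w)$.

If only one sign occurs with $W_0$, the profile also determines $b_0$, and so determines (5).

Suppose both signs occur. Then some $ww'$ has the same subsequences of length at most $\ell$ as $w$, and $w'$ contains a letter $s$ with $t(s)=u$. Every prefix between $w$ and $ww'$ has those same subsequences, and hence has state $\sigma$. In particular, $\sigma\cdot s=\sigma$.

Thus $\sigma$ is either $\mathsf{dead}$ or a pair $(a,e)$ with $a\in U(s)$ and $e\in U(s)\cup\{\bot\}$. In the latter case, $u\in\mathrm{Tie}(\sigma)$ by (F3). In both cases $u$ is inactive, so $h_\gamma(x)=-1$. ∎

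A *coset cycle* of length $n\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,
$$g_{i+1}\in g_iG_{\alpha_i}\qquad\text{and}\qquad g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$

**Theorem (Otto, 2012; see also Otto, 2018).** *Let $G^0$ be a finite group generated by a set $E$ of distinct involutions, and let $N\ge2$. There is a finite group $G$, generated by involutions indexed by $E$, that maps homomorphically onto $G^0$ respecting the generators and has no coset cycle of length at most $N$.*

We apply this with $G^0=\mathbb Z_2^E$, which makes $G$ admissible.

**Lemma B.5 (Lifting).** *For every $n$ there is a finite admissible $G$, satisfying $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta$, with the following property. Every set $Y\subseteq G$ of at most $n$ elements has preimages $\tilde g\in\Gamma$, for $g\in Y$, such that*
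$$g'\in gG_\beta\ \Longrightarrow\ \tilde g'\in\tilde g\,\Gamma_\beta\qquad\text{for all }g,g'\in Y,\ \beta\subseteq E .$$

*Proof.* Take $G$ from Otto's theorem with $N=\max(3,n2^{|E|})$. Below, "coset" means a set of the form $gG_\alpha$.

The absence of coset cycles of length two gives the intersection property. Consequently, a nonempty intersection of cosets is again a coset.

Consider a cyclic sequence of between $3$ and $N$ cosets $C_i$ in which consecutive members intersect. Choose $g_i\in C_{i-1}\cap C_i$. These choices do not form a coset cycle, so
$$C_{i-1}\cap C_i\cap C_{i+1}\ne\emptyset\quad\text{for some }i.\tag{8}$$
In particular, three pairwise intersecting cosets have a common element. The same holds for any finite number, by intersecting all of them with the last one and using induction.

Form the intersection graph of all cosets that meet $Y$. It has at most $N$ vertices, and (8) shows that it is chordal. Its maximal cliques can therefore be arranged in a tree such that the cliques containing any given coset form a subtree (Gavril, 1974).

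For each maximal clique $Q$, choose an element $g_Q$ common to its cosets. For $g\in Y$, the cosets containing $g$ form a maximal clique $Q(g)$, because they include $\{g\}=gG_\emptyset$. Necessarily $g_{Q(g)}=g$.

Root the clique tree and choose any preimage of the element at the root. Along an edge from $Q$ to $Q'$, let $\alpha$ be the least set with $g_Q^{-1}g_{Q'}\in G_\alpha$. This set exists by the intersection property. Extend the lift by multiplying on the right by a preimage of $g_Q^{-1}g_{Q'}$ in $\Gamma_\alpha$. Let $\tilde g$ be the lift obtained at $Q(g)$.

If $g'\in gG_\beta$, the coset $gG_\beta$ belongs to every clique on the path from $Q(g)$ to $Q(g')$. Every edge on this path therefore has $\alpha\subseteq\beta$. Hence $\tilde g^{-1}\tilde g'\in\Gamma_\beta$. ∎

**Proof of Lemma 3.2.** Put $r=d_0+1$. In any admissible group, consider at most $2^r$ elements $g_i$ and at most $r$ inputs $x_j=[p_j,u_j]$.

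Form a set $Y$ containing all $g_i$ and $p_j$. For each member of each profile $\Pi_G(g_i,x_j)$, add a witness $g'$ for (7). For each word $z$ involved, also add the intermediate elements of one factorisation leading from $g_i$ to $g'$ through the factors of $\mathrm{Av}_G(z)$.

The size of $Y$ is bounded by a number $n$ that depends only on $r$, $|E|$ and $\ell$. Choose $G$ from Lemma B.5 for this $n$.

Lift $Y$, and put $\tilde x_j=[\tilde p_j,u_j]$. We claim that
$$\Pi_\Gamma(\tilde g_i,\tilde x_j)=\Pi_G(g_i,x_j)\qquad\text{for all }i,j.\tag{9}$$
The lift preserves labels and every coset relation used by the chosen witnesses, which gives the inclusion $\supseteq$. Any witness in $\Gamma$ projects to a witness in $G$, which gives $\subseteq$.

In particular, every profile occurring in $G$ also occurs in $\Gamma$ for the same type. We may therefore define
$$h_g(x)=F(u,\Pi_G(g,x))\quad\text{for }x\text{ of type }u,\qquad\qquad\mathcal H_m=\{h_g:g\in G\}.$$

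Apply (9) with $g_1=p_1=g$. Lemma B.4 and (6) give $h_g([g,u])=y_g(u)$, so $h_g$ realises $\mathcal D_g$.

Finally, suppose that $2^r$ members of $\mathcal H_m$ shatter $r$ inputs. By (9) and Lemma B.4, their lifts shatter $r=d_0+1$ inputs of $\mathcal X_\Gamma$. This contradicts Lemma B.3. Hence $\mathcal H_m$ has VC dimension at most $d_0=O(\log m)$. ∎
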